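\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage[sort]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\opt}{\mathrm{OPT}}

\title{Tight Welfare Guarantees for Autobidding Auctions\\ with User Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ad auctions in which every displayed ad imposes a cost on the user, and value maximizers bid uniformly under return-on-investment constraints. Deng, Mao, Mirrokni, Zhang and Zuo showed that one multiplier per bidder, computed from that bidder's total value and cost in the efficient allocation, guarantees $1/4$ of the optimal welfare. We obtain $1/2$ with one multiplier per bidder and the same information, by applying the multiplier to the bid in the ranking score. The ratio $1/2$ is optimal among deterministic truthful mechanisms that use one scale-free rule in all auctions. If only costs may be multiplied, with separate multipliers for prescreening and sorting, then the optimal ratio is exactly $2/5$ for a seller who knows the costs, the efficient allocation and the values realized in it.
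\end{abstract}

\section{Introduction}

Many online advertisers leave their bidding to automated agents. A typical agent is a {\em value maximizer}: it buys as much value as it can while meeting a return-on-investment (ROI) target on its total spend. In truthful auctions it is standard to model such an agent as bidding {\em uniformly}, that is, bidding a fixed multiple of its value everywhere. Agents with different multiples distort the ranking, and the second-price auction can lose half of the optimal welfare as a result \citep{aggarwal19}.

\paragraph{User Costs.}
The loss is far more serious once welfare accounts for the cost that an ad imposes on its viewer. Welfare is then a difference, and a bidder with slack in its ROI constraint may spend the slack on impressions that are worth less than they cost. \citet{deng23} showed that the VCG auction guarantees no positive fraction of the optimum in this model, even if all costs are scaled by a common factor. They recovered a guarantee of $1/2$ with one cost multiplier per auction, and of $1/4$ with one cost multiplier per bidder.

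\paragraph{Challenges from Bidder-Dependent Multipliers.}
These two results ask for very different information. The first needs the value of the efficient winner in each individual auction. The second needs only two totals per bidder, and then runs the same rule in every auction. It is therefore natural to ask whether the second approach must lose an additional factor. The difficulty is that a bidder's multiplier has to serve two opposing purposes. It should be large, so that the bidder has little slack to waste. It should also be small, so that the bidder still buys the impressions on which its margin is thin but positive.

\paragraph{Our Results.}
We show that no additional factor needs to be lost. We work in the model of \citet{deng23}: bidders bid uniformly and at least their values, and the seller sets its parameters using information about the efficient allocation. Our guarantees hold whenever the ROI constraints are met, and hence in every equilibrium.
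\begin{itemize}
    \item {\em One multiplier per bidder guarantees $1/2$} (Section~\ref{sec:main}). Let $V_i$ and $C_i$ be bidder $i$'s total value and user cost in the efficient allocation. The mechanism divides $i$'s bid by $\rho_i = 2V_i/(V_i + C_i)$, subtracts the user cost, and runs a second-price auction on the resulting scores. The guarantee extends to multiple slots, and to budgets under the usual pacing condition (Section~\ref{sec:slots}).
    \item {\em The ratio $1/2$ is optimal} (Section~\ref{sec:limits}). Even with complete information, it cannot be improved by a deterministic truthful mechanism that uses one scale-free rule in all auctions, nor by auction-dependent cost multipliers.
    \item {\em Multiplying only costs gives exactly $2/5$} (Sections~\ref{sec:challenges} and~\ref{sec:unweighted}). Here each bidder has one cost multiplier for prescreening and one for sorting. These may depend on all costs, on the efficient allocation and on the values realized in it.
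    \item {\em The mechanism of \citet{deng23} guarantees exactly $1/3$} (Section~\ref{sec:original}), on instances where its multipliers are finite. Changing one constant in its definition raises this to $(3 - \sqrt 5)/2 \approx 0.382$.
\end{itemize}

\subsection{Related Work}

\citet{aggarwal19} characterized optimal autobidding in truthful auctions and proved the tight bound of $1/2$ without user costs. \citet{deng21} extended the bound to position auctions, and \citet{dutting26} proved it for sponsored shopping. Boosts and reserves based on per-auction value information can improve on it \citep{deng21,balseiro21}, and so can randomization when there are two bidders \citep{mehta22}. See \citet{survey24} for a survey.

User costs were studied for utility maximizers by \citet{abrams07}. The work closest to ours is \citet{deng23}, whose $1/4$ is, to our knowledge, the best previous guarantee for bidder-dependent multipliers. We take from that paper the model, the prescreening step, and the idea of calibrating a bidder's multiplier on the auctions it ought to win.

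Our tools also have precedents. Our main mechanism is a weighted VCG mechanism, or affine maximizer \citep{roberts79}, and per-advertiser weights are familiar in sponsored search \citep{lahaie07}. Charging a lost auction to the winner's payment goes back to \citet{aggarwal19}. Balancing value against payment with bidder-specific coefficients appears, for first-price auctions, in \citet{colini25}. What we add is the choice of multipliers, the analysis that accounts for costs, and the matching impossibility results.

\section{Preliminaries}

\paragraph{Auctions, values and costs.}
There are $n$ bidders and $m$ single-item auctions. Bidder $i$ has a value $v_{i,j} \ge 0$ and a publicly known user cost $c_{i,j} \ge 0$ in auction $j$, where it bids $b_{i,j} \ge 0$ and pays $p_{i,j}$. We write $X_i$ for the set of auctions that $i$ wins. For a set $T$ of auctions, $v_i(T) = \sum_{j \in T} v_{i,j}$, and we use the same notation for other per-auction quantities. The welfare and the optimal welfare are
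\[
    W = \sum_i \big(v_i(X_i) - c_i(X_i)\big), \qquad \opt = \sum_j \max\Big\{0, \max_i (v_{i,j} - c_{i,j})\Big\}.
\]
We assume $\opt > 0$.

\paragraph{Truthful mechanisms.}
We call a deterministic mechanism {\em truthful} if raising a winning bid keeps it winning, losers pay nothing, and the winner pays its {\em threshold}, the infimum of its winning bids. Such a mechanism is truthful for quasilinear bidders \citep{myerson81}. A mechanism is {\em auction-oblivious} if one rule, mapping the bids and costs of an auction to its outcome, is used in all auctions. It is {\em scale-free} if multiplying all bids and costs of an auction by a positive number leaves the winner unchanged.

\paragraph{Feasible profiles and the price of anarchy.}
Each bidder $i$ picks $\theta_i \ge 1$ and bids $b_{i,j} = \theta_i v_{i,j}$. Its ROI constraint is $p_i(X_i) \le v_i(X_i)$. A profile $\{\theta_i\}_i$ is {\em feasible} if all ROI constraints hold. A feasible profile is an {\em equilibrium} if no bidder can gain value by a deviation that respects its own constraint. The price of anarchy (PoA) is the infimum of $W/\opt$ over instances and equilibria, so larger is better. Our positive results cover all feasible profiles. The equilibria in our negative results are stable even against non-uniform deviations.

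\paragraph{Rightful winners.}
If $\max_i (v_{i,j} - c_{i,j}) \ge 0$, the {\em rightful winner} of $j$ is the maximizer with the smallest index. Otherwise $j$ has no rightful winner. Let $S_i$ be the set of auctions whose rightful winner is $i$, and put
\[
    V_i = v_i(S_i), \qquad C_i = c_i(S_i), \qquad O_i = V_i - C_i \ge 0.
\]
Then $\opt = \sum_i O_i$. The {\em rightful data} of an instance consist of all costs, the sets $S_i$, and the values $v_{i,j}$ with $j \in S_i$. Both constructions of \citet{deng23}, and all of ours for single-item auctions, set their parameters from the rightful data. The parameters are fixed before bidding begins.

\paragraph{Multiplier mechanisms.}
A {\em multiplier mechanism} assigns to each bidder $i$ a prescreening multiplier $\rho_i \ge 0$, a sorting multiplier $\mu_i \in \mathbb{R}$, and a weight $w_i > 0$. Bidder $i$ {\em passes} in auction $j$ if $b_{i,j} \ge \rho_i c_{i,j}$, and its {\em score} is $w_i (b_{i,j} - \mu_i c_{i,j})$. Among the bidders who pass, one with the highest score wins and pays its threshold, with ties broken in a fixed order. If nobody passes, nobody wins. Every multiplier mechanism is truthful, auction-oblivious and scale-free. It is {\em unweighted} if all $w_i$ are equal, in which case their common value does not affect the outcome.

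All mechanisms that we construct satisfy $\mu_i \le \rho_i$, so passing bidders have nonnegative scores. Let $q_j \ge 0$ be the second highest score among the passing bidders in $j$, with $q_j = 0$ if fewer than two pass. The winner $i$ then pays
\begin{equation}
\label{eq:payment}
    p_{i,j} = \max\{\rho_i c_{i,j},\ \mu_i c_{i,j} + q_j / w_i\}.
\end{equation}

\section{Challenges Posed by Bidder-Dependent Multipliers}
\label{sec:challenges}

We begin with the result that we set out to improve.

\begin{theorem}[\citealp{deng23}]
\label{thm:old}
    The unweighted multiplier mechanism with $\mu_i = 1$ and $\rho_i = 1 + O_i/(2C_i)$ has a PoA of at least $1/4$.
\end{theorem}

Its proof gives up a factor of $2$ twice. It keeps only half of each $O_i$, and it bounds the welfare by the larger of a value term and a payment term. We instead use a single account for each bidder,
\[
    \Phi_i = v_i(X_i) - c_i(X_i) - q(X_i) + q(S_i).
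\]
Thus $i$ is credited with the welfare it generates, and each $q_j$ is transferred from the actual winner of $j$ to its rightful winner.

\begin{lemma}
\label{lem:account}
    In a multiplier mechanism with $\mu_i \le \rho_i$ for all $i$, we have $W \ge \sum_i \Phi_i$.
\end{lemma}
\begin{proof}
    An auction without a winner has $q_j = 0$, so $\sum_i q(X_i) = \sum_j q_j$. The sets $S_i$ are disjoint and $q_j \ge 0$, so $\sum_i q(S_i) \le \sum_j q_j$.
\end{proof}

Better accounting is not enough to reach $1/2$, however. As long as only costs are multiplied, the seller has no control over bidders whose costs vanish, and this creates a real obstacle.

\begin{theorem}
\label{thm:barrier}
    Any rule that selects an unweighted multiplier mechanism as a function of the rightful data has a PoA of at most $2/5$.
\end{theorem}
\begin{proof}
    Fix $N \ge 2$. There are three bidders and six auctions, and bidders $1$ and $2$ have no costs.
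    \begin{center}
    \begin{tabular}{|l|c|c|c|c|c|c|}
        \hline
        Auction & 1 & 2 & 3 & 4 & 5 & 6 \\ \hline
        Values of bidder 1 & $1$ & $\delta$ & $\delta'$ & $0$ & $0$ & $0$ \\ \hline
        Values of bidder 2 & $0$ & $1$ & $0$ & $\delta'$ & $0$ & $0$ \\ \hline
        Values of bidder 3 & $0$ & $0$ & $1$ & $1$ & $N+1$ & $2/N$ \\ \hline
        Costs of bidder 3 & $0$ & $0$ & $0$ & $0$ & $N$ & $2$ \\ \hline
    \end{tabular}
    \end{center}
    For all $\delta, \delta' \in \{0, 1/N\}$ we have $\opt = 5$ and the same rightful data, and hence the same multipliers. Let $\bar\rho = \max\{\rho_3, \mu_3\}$. Bidders $1$ and $2$ always pass and bid $0$ in auctions $5$ and $6$, so bidder $3$'s thresholds there are $N\bar\rho$ and $2\bar\rho$. Auctions $1$ to $4$ are ordinary second-price auctions.
    \begin{itemize}
        \item Suppose $\bar\rho \le 1 + 1/N$. Take $(\delta, \delta') = (1/N, 0)$ and $(\theta_1,\theta_2,\theta_3) = (2N, 1, 2N)$. Bidder $1$ wins auctions $1$ and $2$ and pays $1$. Bidder $3$ wins auctions $3$ to $6$ and pays at most $(N+2)(1+1/N) = N + 3 + 2/N$, which is its total value. Both meet their constraints and win everything they value. Bidder $2$ values only auction $2$, where its threshold is $2 > 1$. This is an equilibrium with $W = 2 + 3/N$.
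        \item Suppose $\bar\rho > 1 + 1/N$. Take $(\delta, \delta') = (0, 1/N)$ and $(\theta_1,\theta_2,\theta_3) = (2N, 2N, 1)$. Bidders $1$ and $2$ each win everything they value and pay $1$. In each of auctions $3$ to $6$, bidder $3$'s threshold exceeds its value, so it cannot obtain positive value within its constraint. This is an equilibrium with $W = 2 + 2/N$.
    \end{itemize}
    Letting $N \to \infty$ proves the claim.
\end{proof}

In the second case, bidders $1$ and $2$ take auctions from bidder $3$ at face value. To do better, the mechanism should make it more expensive for a bidder with a wide margin to displace a bidder with a thin one.

\section{Our Mechanisms}

We first give the mechanism that achieves $1/2$, prove that this is optimal, and extend it. We then return to unweighted mechanisms and match Theorem~\ref{thm:barrier}.

\subsection{Rescaled Bids}
\label{sec:main}

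The tests $b \ge \rho c$ and $b/\rho \ge c$ are the same, so a single bidder cannot tell whether its cost is multiplied or its bid is divided. With several bidders the two operations give different rankings. Dividing the bid amounts to withholding a fraction $1 - 1/\rho$ of it as a commission, and the commission is due on the whole payment, including the part that comes from competition. We set the commission to half of the bidder's relative margin $O_i/V_i$.

\paragraph{The mechanism.}
For each bidder $i$, let
\begin{equation}
\label{eq:rho}
    \rho_i = \frac{2V_i}{V_i + C_i} \in [1, 2],
\end{equation}
with $\rho_i = 1$ if $V_i = 0$. In auction $j$, bidder $i$ has score $b_{i,j}/\rho_i - c_{i,j}$, and the highest nonnegative score wins. This is the multiplier mechanism with $\mu_i = \rho_i$ and $w_i = 1/\rho_i$. By \eqref{eq:payment}, the winner pays $p_{i,j} = \rho_i (c_{i,j} + q_j)$.

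\paragraph{Analysis of the mechanism.}
We prove a bound for arbitrary multipliers, which \eqref{eq:rho} optimizes.

\begin{theorem}
\label{thm:main}
    For any multipliers $\rho_i \ge 1$, every feasible profile of the mechanism with rescaled bids satisfies
    \[
        W \ge \sum_i \min\Big\{\Big(1 - \frac{1}{\rho_i}\Big) V_i,\ \frac{V_i}{\rho_i} - C_i\Big\}.
    \]
    In particular, with the multipliers \eqref{eq:rho}, every feasible profile satisfies $W \ge \frac12 \opt$.
\end{theorem}
\begin{proof}
    By Lemma~\ref{lem:account}, it suffices to show that $\Phi_i$ is at least the $i$-th term of the sum. Fix $i$ and drop it from the notation.

    The bidder's score in $j$ is at least $q_j$ if it wins. If it loses, its score is at most $q_j$, because it either passes and is outranked or has a negative score. So $X$ maximizes the sum of score minus $q_j$ over all sets of auctions. Comparing $X$ with $S$ gives
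    \begin{equation}
    \label{eq:demand}
        \frac{\theta}{\rho}\, v(X) - c(X) - q(X) \ \ge\ \frac{\theta}{\rho}\, v(S) - c(S) - q(S).
    \end{equation}
    We distinguish two cases according to the value that the bidder obtains.
    \begin{itemize}
        \item Suppose $v(X) \ge V$. The ROI constraint says that $c(X) + q(X) \le v(X)/\rho$. Since $q(S) \ge 0$,
        \[
            \Phi \ge \Big(1 - \frac1\rho\Big) v(X) \ge \Big(1 - \frac1\rho\Big) V.
        \]
        \item Suppose $v(X) < V$. Then
        \begin{align*}
            \Phi & \ge v(X) + \frac{\theta}{\rho}\big(V - v(X)\big) - C \tag{by \eqref{eq:demand}} \\
            & \ge v(X) + \frac{1}{\rho}\big(V - v(X)\big) - C \tag{$\theta \ge 1$} \\
            & \ge \frac{V}{\rho} - C. \tag{$\rho \ge 1$}
        \end{align*}
    \end{itemize}
    Under \eqref{eq:rho} we have $V/\rho = (V + C)/2$, so both bounds equal $(V - C)/2 = O/2$. Summing over the bidders gives $W \ge \frac12 \opt$.
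\end{proof}

The seller does not need exact information. If the commission $1 - 1/\rho_i$ equals $\gamma_i O_i/V_i$, the $i$-th term in Theorem~\ref{thm:main} is $\min\{\gamma_i, 1 - \gamma_i\}\, O_i$. Estimating each relative margin within a factor of $1 \pm \delta$ therefore guarantees $(1 - \delta)/2$ of the optimum.

\subsection{Limits of Truthful Mechanisms}
\label{sec:limits}

In the next theorem the instance is fixed first, so the mechanism may depend on all values and costs. Parts (a) and (b) show that Theorem~\ref{thm:main} cannot be improved. Part (c) shows that auction-dependent cost multipliers do no better, so the $1/2$ of \citet{deng23} for them is also optimal. The instances for (b) and (c) are symmetric variants of the two-bidder example of \citet{aggarwal19}.

\begin{theorem}
\label{thm:limits}
    For each $\varepsilon \in (0,1)$ and each of the following statements, there is an instance with $\opt = 2$ on which the statement holds.
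    \begin{enumerate}
        \item[(a)] Every deterministic truthful auction-oblivious mechanism has a feasible profile with $W \le 1 + \varepsilon$.
        \item[(b)] Every deterministic truthful auction-oblivious scale-free mechanism has an equilibrium with $W \le 1 + \varepsilon$.
        \item[(c)] For all $\rho_j \ge 0$, the truthful mechanism that awards auction $j$ to the highest nonnegative score $b_{i,j} - \rho_j c_{i,j}$ has an equilibrium with $W \le 1 + \varepsilon$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) Take one bidder and an integer $N > 2/\varepsilon$. All costs are $1$. There are $N$ auctions of value $1 + 1/N$, one of value $2$, and one of value $2/N$. The bidder faces the same threshold $p \in [0, \infty]$ in all of them. If $p > 1 + 1/N$, then $\theta = 1$ is feasible and gives $W \le 1$. Otherwise $\theta = N$ wins everything, at a total price of at most $(N+2)(1+1/N)$. This quantity equals the total value, so the profile is feasible, and $W = 1 + 2/N$.

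    (b) Take two bidders and two auctions without costs. Bidder $1$ has values $(1, \varepsilon)$ and bidder $2$ has values $(\varepsilon, 1)$. Since the mechanism is scale-free, bidder $i$'s threshold against an opposing bid $b > 0$ is $k_i b$ for some $k_i \in [0, \infty]$. By symmetry assume $k_1 \le k_2$. Then $k_2 > 0$, as otherwise both bidders would win when both bid $1$. Set $\theta_2 = 1$, so that bidder $1$'s thresholds are $(k_1 \varepsilon, k_1)$.
    \begin{itemize}
        \item If $k_1 \le 1$, take $\theta_1 > \max\{1, 1/k_2\}/\varepsilon$. Bidder $1$ wins both auctions and pays at most its value $1 + \varepsilon$.
        \item If $1 < k_1 \le 1/\varepsilon$, take $\theta_1 = 1/\varepsilon$. Bidder $1$ wins only auction $1$ and pays at most $1$. Winning both would violate its constraint.
        \item If $k_1 > 1/\varepsilon$, take $\theta_1 = 1$. Both thresholds of bidder $1$ exceed its values.
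    \end{itemize}
    In each case both thresholds of bidder $2$ exceed its values. So the profile is an equilibrium in which bidder $2$ wins nothing, and $W \le 1 + \varepsilon$.

    (c) Take two bidders and two auctions. In auction $j$, bidder $j$ has value $2$ and cost $1$, and the other bidder has value $\varepsilon$ and cost $0$. By symmetry assume $\rho_1 \le \rho_2$.

    If $\rho_1 \le 2$, take $\theta_1 = 3/\varepsilon$ and $\theta_2 = 1$. Bidder $1$ wins both auctions and pays $\rho_1 + \varepsilon + \max\{2 - \rho_2, 0\} \le 2 + \varepsilon$. Both thresholds of bidder $2$ exceed its values. This is an equilibrium with $W = 1 + \varepsilon$.

    If $\rho_1 > 2$, take $\theta_1 = \theta_2 = 1$. Each bidder wins the other's auction for free. Bidder $j$'s threshold in auction $j$ is $\rho_j + \varepsilon$, which exceeds its total value for both auctions. This is an equilibrium with $W = 2\varepsilon$.
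\end{proof}

\subsection{Multiple Slots and Budgets}
\label{sec:slots}

In this subsection only, each auction sells a finite set of slots, and bidder $i$ has an arbitrary value $v_{i,k} \ge 0$ and cost $c_{i,k} \ge 0$ for each slot $k$. An allocation matches bidders to slots within each auction, and $X_i$ is the set of slots that $i$ receives. Allocations may be random, so that ties can be split, and then all totals denote expectations. Bidder $i$ also has a budget $B_i \in (0, \infty]$. The objective is the liquid welfare \citep{dobzinski14} net of costs,
\[
    W = \sum_i \big(\min\{B_i, v_i(X_i)\} - c_i(X_i)\big).
\]
Bidder $i$ bids $b_{i,k} = \theta_i v_{i,k}$, where now $\theta_i \ge 0$. A profile is {\em paced} if each bidder pays at most $\min\{B_i, v_i(X_i)\}$ in total, and $\theta_i \ge 1$ unless $i$ pays exactly $B_i$. The last requirement is the ``no unnecessary pacing'' condition of \citet{conitzer22}. Without budgets, paced simply means feasible.

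\paragraph{The mechanism.}
Let $\{S_i\}_i$ be an allocation that maximizes the objective, with optimal value $\opt$. Put $V_i = \min\{B_i, v_i(S_i)\}$ and $C_i = c_i(S_i)$. Optimality implies $C_i \le V_i$. Define $\rho_i$ by \eqref{eq:rho}. In each auction, choose a maximum-weight matching for the weights $a_{i,k} = b_{i,k}/\rho_i - c_{i,k}$. A bidder $i$ who receives slot $k$ pays $\rho_i$ times the sum of $c_{i,k}$ and its VCG payment with respect to these weights. As an affine maximizer, this mechanism is truthful for quasilinear bidders.

\paragraph{Analysis of the mechanism.}
We use a classical fact about assignment markets \citep{leonard83,demange86}. There are slot prices $q_k \ge 0$ such that every maximum-weight matching has the following properties.
\begin{enumerate}
    \item[(i)] Unmatched slots have price $0$.
    \item[(ii)] Each bidder $i$ receives an option that maximizes $a_{i,k} - q_k$, where being unmatched is an option worth $0$.
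    \item[(iii)] The VCG payment of the bidder matched to $k$ is $q_k$.
\end{enumerate}
Negative weights cause no difficulty, since they are never used and may be replaced by $0$ when computing the prices.

\begin{theorem}
\label{thm:slots}
    With multiple slots and budgets, every paced profile of the above mechanism satisfies $W \ge \frac12 \opt$.
\end{theorem}
\begin{proof}
    Let $\hat v_i = \min\{B_i, v_i(X_i)\}$ and $\Phi_i = \hat v_i - c_i(X_i) - q(X_i) + q(S_i)$. By (i), the proof of Lemma~\ref{lem:account} gives $W \ge \sum_i \Phi_i$. Fix a bidder and drop its index. Summing (ii) over the auctions gives \eqref{eq:demand}, and by (iii) the bidder pays $\rho\,(c(X) + q(X)) \le \hat v$.

    If $\hat v \ge V$, then $\Phi \ge (1 - 1/\rho)\hat v \ge (V - C)/2$. Otherwise $\hat v < V \le B$. Hence $\hat v = v(X)$ and the budget is not exhausted, so $\theta \ge 1$. Using \eqref{eq:demand} and $v(S) \ge V > v(X)$,
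    \[
        \Phi \ge v(X) + \frac{\theta}{\rho}\big(v(S) - v(X)\big) - C \ge \frac{V}{\rho} - C = \frac{V - C}{2}.
    \]
    The claim follows from $\sum_i (V_i - C_i) = \opt$.
\end{proof}

\subsection{Cost Multipliers without Weights}
\label{sec:unweighted}

We return to single-item auctions without budgets and show that the bound in Theorem~\ref{thm:barrier} is attained. The common weight $w$ of an unweighted mechanism has no effect on the outcome, but it scales the transfers $q_j$ in Lemma~\ref{lem:account}. It is thus a free parameter of the analysis. We prepare one set of multipliers for $w = 1/2$ and another for $w = 3/4$, and let the seller run the more promising one.

We drop the index $i$ when discussing a single bidder. For real $z$, let
\[
    T(z) = \{j \in S \mid v_j \ge (1 + z) c_j\}, \qquad U(z) = \sum_{j \in T(z)} \big(v_j - (1 + z) c_j\big), \qquad Q(z) = c(T(z)).
\]
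Since $U(z) = \sum_{j \in S} \max\{v_j - (1+z)c_j, 0\}$, the function $U$ is convex and nonincreasing, with $U(0) = O$. The function $Q$ is nonincreasing as well, and
\begin{equation}
\label{eq:U}
    U(z) \ge O - zC, \qquad U(z) - U(z') \le (z' - z)\, Q(z) \quad \text{for } z \le z'.
\end{equation}
Given $w$, it is convenient to describe a bidder's multipliers by a pair $(\alpha, e)$, where
\[
    \rho = 1 + \alpha, \qquad \mu = \rho - e/w.
\]

\paragraph{The mechanism.}
Each bidder falls into one of four classes. Write $r = O/C$, with $r = \infty$ if $C = 0 < O$.
\begin{itemize}
    \item Class 0: $O = 0$.
    \item Class 1: $O > 0$ and $r \ge 1$. Here let $a = \min\{1, r/3\}$ and $u = U(a)$.
    \item Class 2: $O > 0$, $r < 1$ and $U(r/2) \ge 2O/3$.
    \item Class 3: $O > 0$, $r < 1$ and $U(r/2) < 2O/3$. Here let $u = U(r/2)$.
\end{itemize}
The table gives each bidder a target and a pair $(\alpha, e)$ under each of the two candidates.
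\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
    \hline
    & \multicolumn{2}{c|}{First candidate ($w = 1/2$)} & \multicolumn{2}{c|}{Second candidate ($w = 3/4$)} \\ \hline
    Class & Target $A$ & $(\alpha, e)$ & Target $A'$ & $(\alpha, e)$ \\ \hline
    0 & $0$ & $(0, 0)$ & $0$ & $(0, 0)$ \\ \hline
    1 & $\frac12 u$ & $(a, 0)$ & $O - \frac34 u$ & $\big(a, \frac{3a - 1}{4}\big)$ \\ \hline
    2 & $\frac13 O$ & $\big(\frac r3, 0\big)$ & $\frac12 O$ & $\big(\frac r2, \frac r4\big)$ \\ \hline
    3 & $\frac23 O - \frac12 u$ & $\big(\frac AC, \frac32 \big(\frac r2 - \frac AC\big)\big)$ & $\frac34 u$ & $\big(\frac r2, \frac r4\big)$ \\ \hline
\end{tabular}
\end{center}
The seller runs the first candidate if $\sum_i A_i \ge \sum_i A'_i$, and the second otherwise. Either way the mechanism is deterministic and unweighted, and it is determined by the rightful data.

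\paragraph{Analysis of the mechanism.}
Together with Theorem~\ref{thm:barrier}, the next theorem shows that $2/5$ is the optimal ratio for unweighted multiplier mechanisms chosen from the rightful data.

\begin{theorem}
\label{thm:unweighted}
    Every feasible profile of the above mechanism satisfies $W \ge \frac25 \opt$.
\end{theorem}

The proof rests on two lemmas about a single account $\Phi$. Call $(w, \alpha, e)$ {\em admissible} if
\[
    0 < w \le 1, \qquad 0 \le e \le \alpha, \qquad \alpha - e \le (1 - w)(1 + \alpha).
\]
In both lemmas all bidders have admissible parameters, so that $\mu_i \le \rho_i$, and we fix a feasible profile and a bidder. We measure how aggressively this bidder bids by
\[
    t = \rho - \rho/\theta \in [0, \rho).
\]
Since $1 + \alpha - t = \rho/\theta$, the auctions of $S$ in which the bidder passes are exactly those in $T(\alpha - t)$.

\begin{lemma}
\label{lem:kappa}
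    Let $z = \alpha - t$. If $0 \le \kappa \le w$ and $\kappa t \le \alpha - e$, then $\Phi \ge \kappa\, U(z) + e\, Q(z)$.
\end{lemma}
\begin{proof}
    For $j \in X$ let $g_j = \kappa v_j + (1 - \kappa) p_j - c_j$. The ROI constraint and $\kappa \le 1$ give $v(X) - c(X) \ge g(X)$, and therefore
    \[
        \Phi \ge \sum_{j \in X \setminus S} (g_j - q_j) + \sum_{j \in X \cap S} g_j + \sum_{j \in S \setminus X} q_j.
    \]
    We bound the terms of the three sums in turn.
    \begin{itemize}
        \item Let $j \in X \setminus S$. The payment is at most the bid, so $v_j \ge p_j/\theta = (1 - t/\rho) p_j$. Hence
        \begin{align*}
            g_j & \ge (1 - \kappa t/\rho)\, p_j - c_j \\
            & = (1 - \kappa t/\rho)(p_j - \rho c_j) + (\alpha - \kappa t)\, c_j \\
            & \ge w (p_j - \rho c_j) + e c_j \tag{$\kappa t \le \alpha - e \le (1-w)\rho$, $p_j \ge \rho c_j$} \\
            & = w (p_j - \mu c_j) \ \ge\ q_j. \tag{by \eqref{eq:payment}}
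        \end{align*}
        So the first sum is nonnegative.
        \item Let $j \in X \cap S$. Then $j \in T(z)$, and $p_j \ge \rho c_j$ gives
        \[
            g_j \ge \kappa \big(v_j - (1 + z) c_j\big) + (\alpha - \kappa t)\, c_j \ge \kappa \big(v_j - (1 + z) c_j\big) + e c_j.
        \]
        \item Let $j \in S \setminus X$. If $j \notin T(z)$, we use $q_j \ge 0$. If $j \in T(z)$, the bidder passes and loses, so $q_j$ is at least its score. As $w\theta \ge \kappa$,
        \[
            q_j \ge w (\theta v_j - \mu c_j) = w \theta \big(v_j - (1 + z) c_j\big) + e c_j \ge \kappa \big(v_j - (1 + z) c_j\big) + e c_j.
        \]
    \end{itemize}
    Each auction of $T(z)$ thus contributes at least $\kappa (v_j - (1 + z) c_j) + e c_j$, and no other term is negative.
\end{proof}

The second lemma removes the dependence on how the bidder bids.

\begin{lemma}
\label{lem:FG}
    Suppose that
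    \begin{equation}
    \label{eq:H}
        e\, U(\alpha) \le \alpha (O - \alpha C).
    \end{equation}
    Then $\Phi \ge \min\{F, G\}$, where
    \[
        F = w\, U(\alpha) + e\, Q(\alpha), \qquad G = \frac{\alpha (O + C) - e\, U(\alpha)}{1 + \alpha} \ \ge\ \alpha C.
    \]
\end{lemma}
\begin{proof}
    Let $D = \alpha (O - \alpha C) - e\, U(\alpha) \ge 0$, so that $G = \alpha C + D/\rho \ge \alpha C$. Let $z = \alpha - t$.

    If $wt \le \alpha - e$, apply Lemma~\ref{lem:kappa} with $\kappa = w$. Since $U$ and $Q$ are nonincreasing, $\Phi \ge F$. Otherwise $t > 0$, and we apply it with $\kappa = (\alpha - e)/t < w$. This gives
    \begin{align*}
        t\, \Phi & \ge (\alpha - e)\, U(z) + e\, t\, Q(z) \\
        & \ge \alpha\, U(z) - e\, U(\alpha) \tag{second part of \eqref{eq:U}} \\
        & \ge \alpha (O - \alpha C + tC) - e\, U(\alpha) \tag{first part of \eqref{eq:U}} \\
        & = t \alpha C + D.
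    \end{align*}
    Dividing by $t$ and using $t < \rho$ yields $\Phi \ge G$.
\end{proof}

It remains to verify the entries of the table.

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
    Every row of the table satisfies $\frac35 A + \frac25 A' = \frac25 O$. Hence
    \[
        \max\Big\{\sum_i A_i, \sum_i A'_i\Big\} \ge \frac25 \opt.
    \]
    By Lemmas~\ref{lem:account} and~\ref{lem:FG}, it suffices to check for each entry that the parameters are admissible, that \eqref{eq:H} holds, and that $F$ and $G$ are at least the target. For $w = 1/2$, any $0 \le e \le \alpha \le 1$ is admissible. For $w = 3/4$, admissibility means $\max\{0, (3\alpha - 1)/4\} \le e \le \alpha$. All checks are immediate for class 0.

    {\em Class 1.} Here $1/3 \le a \le 1$ and $aC \le O/3$, so $2O/3 \le O - aC \le u \le O$.

    The first candidate is admissible, \eqref{eq:H} holds because $e = 0$ and $aC \le O$, and $F = u/2 = A$. If $a = 1$, then $G = (O + C)/2$. If $a = r/3$, then $G = O (O + C)/(O + 3C)$. In both cases $G \ge O/2 \ge A$, since $C \le O$.

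    The second candidate has $0 \le e = (3a - 1)/4 \le a/2$, so it is admissible. Also $e u \le aO/2 \le a(O - aC)$, which is \eqref{eq:H}. We have $F \ge 3u/4 \ge A'$ because $u \ge 2O/3$. Finally,
    \[
        (1 + a)(G - A') = a(O + C) - \frac{3a - 1}{4}\, u - (1 + a)\Big(O - \frac34 u\Big) = u - (O - aC) \ge 0.
    \]

    {\em Classes 2 and 3, second candidate.} The pair $(r/2, r/4)$ is admissible because $r < 1$. We have $e\, U(\alpha) \le rO/4 = \alpha(O - \alpha C)$, which is \eqref{eq:H}. Moreover $F \ge \frac34 U(r/2)$ and $G \ge \alpha C = O/2$. In both classes, $A'$ is the smaller of these two bounds.

    {\em Class 2, first candidate.} The pair $(r/3, 0)$ is admissible and satisfies \eqref{eq:H}. By \eqref{eq:U}, $F \ge \frac12 (O - O/3) = A$. Also $G \ge \alpha C = A$.

    {\em Class 3, first candidate.} By \eqref{eq:U} and the definition of the class, $O/2 \le u < 2O/3$. Hence $O/3 < A \le 5O/12$ and $r/3 < \alpha \le 5r/12$. It follows that $0 \le e \le r/4 \le \alpha \le 1$, so the pair is admissible. Since $U$ is nonincreasing and convex,
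    \[
        U(\alpha) \le U(r/3) \le \frac13 U(0) + \frac23 U(r/2) \le \frac79 O.
    \]
    Therefore
    \[
        e\, U(\alpha) \le \frac{7}{36}\, rO \le \frac29\, rO \le \frac{A (O - A)}{C} = \alpha (O - \alpha C),
    \]
    which is \eqref{eq:H}. Thus $G \ge \alpha C = A$. Lastly, using both parts of \eqref{eq:U} and $\frac32 u = 2O - 3A$,
    \[
        F = \frac12 U(\alpha) + \frac32 \Big(\frac r2 - \alpha\Big) Q(\alpha) \ge 2\, U(\alpha) - \frac32 u \ge 2(O - A) - (2O - 3A) = A. \qedhere
    \]
\end{proof}

\subsection{Sorting by Cost-Adjusted Bids}
\label{sec:original}

Finally, we keep the sorting rule of Theorem~\ref{thm:old} and determine exactly what it achieves with prescreening multipliers of the same form. For those multipliers to be finite, we assume here that $C_i > 0$ whenever $O_i > 0$.

\paragraph{The mechanism.}
Fix $\gamma \in (0, 1)$. Use the unweighted multiplier mechanism with $\mu_i = 1$ and $\rho_i = 1 + \gamma O_i/C_i$, where $\rho_i = 1$ if $O_i = 0$. The mechanism of \citet{deng23} is the case $\gamma = 1/2$.

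\paragraph{Analysis of the mechanism.}
The guarantee follows from Lemma~\ref{lem:kappa}, and two small instances show that nothing is lost.

\begin{theorem}
\label{thm:original}
    On instances in which $C_i > 0$ whenever $O_i > 0$, the above mechanism has a PoA of exactly
    \[
        \min\Big\{\gamma,\ \frac{1 - \gamma}{2 - \gamma}\Big\},
    \]
    and this fraction of $\opt$ is obtained at every feasible profile. The ratio is $1/3$ for $\gamma = 1/2$. Its maximum is $(3 - \sqrt5)/2$, attained at $\gamma = (3 - \sqrt5)/2$.
\end{theorem}
\begin{proof}
    Take the common weight $w = 1/(2 - \gamma)$, so that $w(1 - \gamma) = 1 - w = (1-\gamma)/(2-\gamma)$. Each bidder has $e = w\alpha$, which is admissible. If $O = 0$, Lemma~\ref{lem:kappa} with $\kappa = 0$ gives $\Phi \ge 0$. Otherwise $\alpha C = \gamma O$, and for $z = \alpha - t$ we have $U(z) \ge (1 - \gamma) O + tC$. We apply Lemma~\ref{lem:kappa} in three cases.
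    \begin{itemize}
        \item If $wt \le (1 - w)\alpha$, take $\kappa = w$. Then $\Phi \ge w(1 - \gamma) O = (1 - w) O$.
        \item If $wt > (1 - w)\alpha$ and $t \le \alpha$, take $\kappa = (1 - w)\alpha/t \ge 1 - w$. Then
        \[
            \Phi \ge (1 - w)(1 - \gamma) O + (1 - w)\alpha C = (1 - w) O.
        \]
        \item If $wt > (1 - w)\alpha$ and $t > \alpha$, take the same $\kappa$. Now $z < 0$, so $Q(z) = C$ and $\Phi \ge \kappa t C + w \alpha C = \gamma O$.
    \end{itemize}
    Lemma~\ref{lem:account} gives the guarantee.

    For tightness we list (value, cost) pairs, and unlisted pairs are $(0,0)$. First take one bidder with pairs $(N + 1, N)$ and $(1/N, 1 - \gamma)$, for large $N$. Then $\opt = 1$ and $\rho = 1 + \gamma/N$. Winning both auctions costs $N + 1 + \gamma(1 - \gamma)/N$, which is less than their total value. So a large $\theta$ is an equilibrium, with $W = \gamma + 1/N$.

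    Next, let $1 - \gamma < h < 1$ and let $\eta > 0$ be small. Bidder $1$ has the pairs $(2 - h, 1)$ and $(h, 0)$ in auctions $1$ and $2$. Bidder $2$ has the pairs $(\eta, 0)$, $(h, 0)$ and $(2\eta^2, \eta^2)$ in auctions $2$, $3$ and $4$. Then $\opt = 1 + h + \eta^2$ and $\rho_1 = 1 + \gamma$, and bidder $2$'s threshold in auction $4$ exceeds $\gamma h$.

    Take $\theta_1 = 1$ and $\theta_2 = 2/\eta$. Bidder $1$'s thresholds in auctions $1$ and $2$ are $1 + \gamma$ and $2$, and both exceed its values. Bidder $2$ wins auctions $2$ and $3$, pays $h$, and does not pass in auction $4$. For small $\eta$ it cannot afford to add auction $4$, and exchanging auction $2$ for auction $4$ would lower its value. This is an equilibrium with $W = h + \eta$. The ratio tends to $(1 - \gamma)/(2 - \gamma)$ as $\eta \to 0$ and $h \to 1 - \gamma$.
\end{proof}

\section{Conclusion}

With user costs, one multiplier per bidder is enough for half of the optimal welfare, which is what the second-price auction guarantees when there are no costs at all. It matters where the multiplier is applied: a seller who knows the rightful data and multiplies only costs can guarantee exactly $2/5$. Two questions remain open. First, Theorem~\ref{thm:barrier} uses the seller's ignorance of the other values, so for unweighted multipliers chosen with complete information we only know that the optimal ratio lies between $2/5$ and $1/2$. Second, our impossibility results concern deterministic mechanisms, and we do not know how much a randomized auction-oblivious mechanism can gain.

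\end{document}
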